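# Sharp Residual Estimates for the Mann Iteration of Countable Families of Nonexpansive Mappings, with Applications to Strict Pseudocontractions and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

We study the Mann iteration that uses a different nonexpansive mapping at each step. On a bounded convex subset of any normed space, with no common fixed point assumed, its residual is at most the Baillon–Bruck bound for one mapping plus the total variation of the family. This determines the worst-case residual within a factor of 5 for all steps and all variation bounds. It also gives a necessary and sufficient condition for the residuals of all such families to vanish. We prove a cube-root law with optimal constant and an estimate for unbounded sets. Then we treat strict pseudocontractions and equilibrium problems on bounded subsets of Hilbert space.

## 1. Introduction

Let $C$ be a nonempty convex subset of a real normed space and let $T_0,T_1,\dots$ map $C$ into itself. We consider the iteration
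$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nT_nx_n,\qquad x_0\in C,\quad \lambda_n\in[0,1],\tag{1.1}$$
and its residual $d_n=\|x_n-T_nx_n\|$. The variation of the family is measured by numbers $v_k$ such that
$$\|T_{k+1}x-T_kx\|\le v_k\qquad\forall x\in C.\tag{1.2}$$
We write $F(T)$ for the fixed point set of $T$, and put
$$\mu_k=\lambda_k(1-\lambda_k),\quad \tau_{m,n}=\sum_{m\le k<n}\mu_k,\quad V_{m,n}=\sum_{m\le k<n}v_k,\quad \sigma(\tau)=\min\Big\{1,\frac1{\sqrt{\pi\tau}}\Big\}.$$

The condition $\sum v_k<\infty$ was introduced by Aoyama et al. [1]. Chen, Shen, and Cui [2] imposed it on bounded sets to find a solution of an equilibrium problem that is also a common fixed point of countably many $\kappa_n$-strict pseudocontractions in Hilbert space. They assume that such a point exists and that $\sup\kappa_n<1$, and they use the variation only to obtain uniform convergence of $T_n$. This leaves a basic question: how much variation does the Mann iteration tolerate, and what does the variation cost?

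For one nonexpansive mapping on a set of diameter $D$, the residual satisfies $d_n\le D\sigma(\tau_{0,n})$. This was conjectured by Baillon and Bruck [3], who settled constant steps, and proved by Cominetti, Soto, and Vaisman [4]. Bravo and Cominetti [5] showed that $1/\sqrt\pi$ is optimal. On unbounded sets, Borwein, Reich, and Shafrir [6] proved that $d_n\to\inf_u\|u-Tu\|$ if $\sum\lambda_n=\infty$ and $\sup\lambda_n<1$. Kohlenbach [7] gave an exponential complexity bound for their theorem.

Less is known for varying mappings. Suzuki's lemma [8] gives $d_n\to0$ on bounded sets if $v_n\to0$ and the steps stay away from $0$ and $1$. Other results assume a summable weighted distance to a limit mapping [9], common fixed points [10], or a bound on the motion of the fixed points [11]. The strongest general estimate known to us is that of Bravo, Cominetti, and Pavez-Signé [12], who treat the variation as an evaluation error. For $D=1$, $\lambda_k=1/2$, and $v_k=v$, their estimate over $N$ steps has order $N^{-1/2}+vN^{3/2}$, which is at best $v^{1/4}$.

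In this paper we prove that, for nonexpansive mappings, every $m\le n$, and every $u\in C$,
$$d_n\le\|u-T_mu\|+2\|x_m-u\|\,\sigma(\tau_{m,n})+V_{m,n}.$$
No boundedness and no fixed points are needed. Even for one mapping, this gives a polynomial form of the theorem of [6]. If $\operatorname{diam}C\le D$, we prove $d_n\le D\sigma(\tau_{m,n})+V_{m,n}$, and show that the minimum over $m$ is optimal within a factor of 5. In particular, the true order in the example above is $v^{1/3}$. Section 4 treats strict pseudocontractions, including $\sup\kappa_n=1$, and the weakly convergent scheme of [2] without common solutions, both on bounded sets.

In Hilbert space with a common fixed point, an estimate of this type follows at once from $\sum\mu_kd_k^2\le D^2$ and (2.3) below. The difficulty lies in removing those assumptions. We use the random pairing of iterates from [4]. The new observation is that the number of pairs charged for a given $v_k$ is controlled by a martingale of mean one.

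## 2. Preliminaries

In a Hilbert space $H$, a mapping $T:C\to C$ is a $\kappa$-strict pseudocontraction, $0\le\kappa<1$, if
$$2\langle (I-T)x-(I-T)y,x-y\rangle\ge(1-\kappa)\|(I-T)x-(I-T)y\|^2\qquad\forall x,y\in C.\tag{2.1}$$
Equivalently, $\kappa I+(1-\kappa)T$ is nonexpansive (see [13]).

For $f:C\times C\to\mathbb R$, let $\mathrm{EP}(f)=\{z\in C:f(z,y)\ge0\ \forall y\in C\}$. We use the standard conditions, for all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** (see [14]). *Let $C\subset H$ be closed and convex and let $f$ satisfy (A1)–(A4). For $r>0$ and $x\in H$ there is a unique $z=J_rx\in C$ with $f(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $J_r$ is firmly nonexpansive and $F(J_r)=\mathrm{EP}(f)$.*

The definition gives $J_rx=J_s\big(J_rx+\frac sr(x-J_rx)\big)$. Hence $\|J_rx-J_sx\|\le\frac{|r-s|}{r}\|x-J_rx\|$.

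For the rest of this section the space is any normed space and the $T_k$ are nonexpansive. Put $y_k=T_kx_k$ and $y_{-1}=x_0$. Then
$$\|y_j-y_i\|\le\|x_j-x_i\|+V_{i,j},\qquad 0\le i\le j.\tag{2.2}$$
Since $y_{k+1}-x_{k+1}=y_{k+1}-y_k+(1-\lambda_k)(y_k-x_k)$, we also have
$$d_{k+1}\le d_k+v_k.\tag{2.3}$$

Fix $n$. Let $\xi_k,\eta_k$ $(0\le k<n)$ be independent random variables that equal $1$ with probability $\lambda_k$ and $0$ otherwise. List the indices with $\eta_k=1$ as $i_1>i_2>\cdots$. Put $j_1=n$, and list the indices with $\xi_k=1$ as $j_2>j_3>\cdots$. Continue both lists with the value $-1$. Let $\mathcal G_q$ be generated by the pairs $(i_s,j_s)$ with $s\le q$, and set
$$B_q=\{j_{s+1}\ge i_s\text{ for all }s<q\}\in\mathcal G_q,\qquad q^*=\min\{q:i_q=-1\}\le n+1.$$
On $B_q\cap\{q\le q^*\}$ we have $i_q<j_q$. The next lemma adds a running cost and a stopping rule to the construction of [4].

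**Lemma 2.2.** *For every stopping time $\nu\le q^*$ of $\{\mathcal G_q\}_{q\ge1}$,*
$$d_n\le\mathbb E\Big[1_{B_\nu}\|y_{j_\nu}-y_{i_\nu}\|+\sum_{q<\nu}1_{B_q}V_{i_q,j_q}\Big].\tag{2.4}$$

*Proof.* Let $p(k,j)=\lambda_k\prod_{k<l<j}(1-\lambda_l)$, with $\lambda_{-1}=1$. Induction gives $x_j=\sum_{k=-1}^{j-1}p(k,j)y_k$, a convex combination. Hence $d_n\le\mathbb E\|y_{j_1}-y_{i_1}\|$. For $0\le i<j$, induction also gives
$$x_j-x_i=\sum_{k=i}^{j-1}p(k,j)(y_k-x_i)=\sum_{k=i}^{j-1}\sum_{l=-1}^{i-1}p(k,j)p(l,i)(y_k-y_l).$$
On $B_q\cap\{q<\nu\}$, and conditionally on $\mathcal G_q$, the indices $i_{q+1}$ and $j_{q+1}$ are independent with laws $p(\cdot,i_q)$ and $p(\cdot,j_q)$. On this event, (2.2) therefore yields
$$\|y_{j_q}-y_{i_q}\|\le V_{i_q,j_q}+\mathbb E\big[1_{B_{q+1}}\|y_{j_{q+1}}-y_{i_{q+1}}\|\,\big|\,\mathcal G_q\big].$$
Integrating over the event and summing over $q$ gives (2.4). □

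For $l=n-1,n-2,\dots,-1$, define
$$Y_l=1+\sum_{l<k<n}(\xi_k-\eta_k),\qquad A_l=\{Y_k\ge1\text{ for }l\le k<n\}.$$
Read in this order, $Y$ is a random walk starting at $1$. Its step $Y_{l-1}-Y_l$ takes each of the values $\pm1$ with probability $\mu_l$, and is $0$ otherwise.

**Lemma 2.3.** *For $-1\le l<n$ the following hold.*

1. *Exactly $\max\{Y_l,0\}$ indices $q$ satisfy $i_q\le l<j_q$.*
2. *If $B_q$ occurs and $i_q\le l$, then $A_l$ occurs.*
3. *$\mathbb E[Y_l1_{A_l}]=1$.*
4. *(See [4].) $\mathbb P(A_{-1})\le\sigma(\tau_{0,n})$.*

*Proof.* The sets $\{q:j_q>l\}$ and $\{q:i_q>l\}$ are initial segments whose sizes differ by $Y_l$. This gives (1).

For (2), let $l\le k<n$ and let $s$ be the number of indices $q'$ with $i_{q'}>k$. Then $s<q$. If $s\ge1$, then $j_{s+1}\ge i_s>k$. If $s=0$, then $j_1=n>k$. In both cases $Y_k\ge1$.

The variable $Y_l1_{A_l}$ is the walk stopped at $0$. It is a martingale, which gives (3).

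Finally, let $S=Y_{-1}-1$. Reflection gives $\mathbb P(A_{-1})=\mathbb P(S\ge0)-\mathbb P(S\le-2)=\mathbb P(S\in\{0,1\})$. The characteristic function of $S$ is $\prod_k(1-4\mu_k\sin^2(t/2))$. Fourier inversion, with $s=\sin(t/2)$, gives
$$\mathbb P(A_{-1})=\frac2\pi\int_{-1}^1\sqrt{1-s^2}\prod_{k<n}(1-4\mu_ks^2)\,ds\le\frac2\pi\int_{\mathbb R}e^{-4\tau_{0,n}s^2}ds=\frac1{\sqrt{\pi\tau_{0,n}}}.\qquad\square$$

## 3. Asymptotic Regularity Theorems

Throughout this section, $C$ is a convex subset of a normed space, the mappings $T_k:C\to C$ are nonexpansive and satisfy (1.2), and $\{x_n\}$ is generated by (1.1).

**Theorem 3.1.** *For all $m\le n$ and $u\in C$,*
$$d_n\le\|u-T_mu\|+2\|x_m-u\|\,\sigma(\tau_{m,n})+V_{m,n}.\tag{3.1}$$
*If $\operatorname{diam}C\le D$, then*
$$d_n\le D\sigma(\tau_{m,n})+V_{m,n}.\tag{3.2}$$

*Proof.* After a shift of indices we may take $m=0$. Let $K\ge0$ and $v_{-1}\ge0$ be numbers such that
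$$\|y_j-x_0\|\le K+V_{-1,j}+\sum_{0\le k<j}\lambda_kV_{-1,k},\qquad 0\le j\le n.\tag{3.3}$$
We claim that
$$d_n\le K\sigma(\tau_{0,n})+V_{-1,n}.\tag{3.4}$$

Apply Lemma 2.2 with $\nu=q^*$. Conditionally on $\mathcal G_{q^*}$, the variables $\xi_k$ with $k<j_{q^*}$ keep their original laws. Also, $i_q=-1$ for $q\ge q^*$. So on $B_{q^*}$, inequality (3.3) says that
$$\|y_{j_{q^*}}-y_{-1}\|\le K+\mathbb E\Big[\sum_{q\ge q^*}V_{i_q,j_q}\,\Big|\,\mathcal G_{q^*}\Big].$$
If $B_{q^*}$ occurs, then $B_q$ occurs for every $q$. Consequently
$$d_n\le K\,\mathbb P(B_{q^*})+\mathbb E\sum_{q\ge1}1_{B_q}V_{i_q,j_q}.$$
By Lemma 2.3(2), $B_{q^*}\subset A_{-1}$. By Lemma 2.3(1) and (2), the number $v_l$ appears at most $Y_l1_{A_l}$ times in the last sum. Parts (3) and (4) of that lemma now give (3.4).

Taking $K=D$ and $v_{-1}=0$ proves (3.2).

For (3.1), take $v_{-1}=\|u-T_0u\|$, so that $\|u-T_ku\|\le V_{-1,k}$. Then
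$$\|y_k-u\|\le\|x_k-u\|+V_{-1,k},\qquad \|x_{k+1}-u\|\le\|x_k-u\|+\lambda_kV_{-1,k}.$$
Thus (3.3) holds with $K=2\|x_0-u\|$. □

The proof uses (1.2) only at $u$ and at the iterates. The coefficient of $\|u-T_mu\|$ cannot be lowered, as a fixed translation of $\mathbb R$ shows. Neither can that of $V_{m,n}$: take $T_k=I$ for $k<n$ and let $T_n$ be a translation.

Next we show that (3.2) has the right order for every choice of the parameters.

**Theorem 3.2.** *Fix $D>0$, $\{\lambda_k\}\subset[0,1]$, and $\{v_k\}\subset[0,\infty)$. Call a family admissible if it consists of nonexpansive self-mappings of a convex set of diameter at most $D$ and satisfies (1.2). Put*
$$\Phi_n=\min_{0\le m\le n}\{D\sigma(\tau_{m,n})+V_{m,n}\}.$$

1. *Every admissible family satisfies $d_n\le\Phi_n$. For each $n$, some admissible family of rotations of a Euclidean disc has an orbit with $d_n\ge\Phi_n/5$.*
2. *We have $d_n\to0$ for all admissible families and starting points if and only if there are $m_n\le n$ with*
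$$\tau_{m_n,n}\to\infty\qquad\text{and}\qquad V_{m_n,n}\to0.\tag{3.5}$$
*If this condition fails, there is a counterexample in the Euclidean plane.*

*Proof.* (1) The upper bound is (3.2). For the lower bound, let $R=D/2$, $C=\{x\in\mathbb C:|x|\le R\}$, and $x_0=R$. Define $T_kx=e^{\mathrm i\theta_k}x$, where
$$R\theta_k=(\Phi_n/2-V_{k,n})_+\quad(k\le n),\qquad \theta_k=\theta_n\quad(k>n).$$
The family is admissible, and $0\le\theta_k\le\theta_n=\Phi_n/D\le1$.

Let $m$ be the least index with $V_{m,n}<\Phi_n/2$. Then $\theta_k=0$ for $k<m$. Moreover, $D\sigma(\tau_{m,n})>\Phi_n/2$, so $\tau_{m,n}\theta_n^2\le4/\pi$. We have
$$|x_{k+1}|^2=(1-\mu_k|1-e^{\mathrm i\theta_k}|^2)|x_k|^2\ge(1-\mu_k\theta_k^2)|x_k|^2.$$
Since $1-t\ge(3/4)^{4t}$ on $[0,1/4]$, it follows that $|x_n|\ge(3/4)^{8/\pi}R>0.48R$. Therefore
$$d_n=2\sin(\theta_n/2)|x_n|\ge0.95\,\theta_n\cdot0.48R\ge\Phi_n/5.$$

(2) The condition is equivalent to $\Phi_n\to0$, so it is sufficient. Suppose that $\Phi_n\ge\varepsilon>0$ for infinitely many $n$. We use the same disc $C$ and $x_0=R$.

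If $\sum v_k<\infty$, then necessarily $\sum\mu_k<\infty$. For $T_kx=\mathrm ix$ we get $d_n^2=2R^2\prod_{k<n}(1-2\mu_k)$, which has a positive limit.

If $\sum v_k=\infty$, we construct the family in stages, starting with $T_0=I$. Suppose that it is defined up to an index $p$ with $T_p=I$. Choose $a$ with $|a|\le R/2$ and $|x_p-a|=R/2$. Choose $n>p$ with $\Phi_n\ge\varepsilon$ and $V_{p,n}\ge D$. For $p\le k\le n$ take the angles of part (1), so that $\theta_p=0$. For $k>n$ put $R\theta_k=(\Phi_n/2-V_{n,k})_+$, and end the stage when this vanishes. During the stage, set
$$T_kx=P_C\big(a+e^{\mathrm i\theta_k/2}(x-a)\big),$$
where $P_C$ is the metric projection. These mappings satisfy (1.2), because $|x-a|\le3R/2$ on $C$. The iterates stay in the disc $|x-a|\le R/2$, which lies in $C$, so the projection does not affect them. The computation of part (1) gives $d_n\ge\varepsilon/20$. The stage ends with the identity, so the construction can be repeated indefinitely. □

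For example, (3.5) holds if $\sum\mu_k=\infty$ and $v_k\le v_k'+o(\mu_k)$ with $v_k'\ge0$ summable. When $v_k$ is proportional to $\mu_k$, a different stopping time gives the optimal constant.

**Theorem 3.3.** *Suppose that $\operatorname{diam}C\le D$ and $v_k\le\rho\mu_k$ for all $k$, where $D,\rho>0$. Then*
$$d_n\le D\sigma(\tau_{0,n})+\Big(\frac98D^2\rho\Big)^{1/3}+(D\rho^2)^{1/3}.\tag{3.6}$$
*In the class of all normed spaces and step sequences, $9/8$ cannot be replaced by a smaller number.*

*Proof.* Fix an integer $b\ge1$. Let $\nu$ be the least $q$ such that either $q=q^*$, or $q\ge b$ and $j_q>i_{q-b+1}$. Let $h$ be the first index, in the order $n-1,\dots,-1$, at which $Y_h\in\{0,b\}$. Put $h=-1$ if there is none. Optional stopping gives $\mathbb EY_h=1$, so $\mathbb P(Y_h=b)\le1/b$.

Suppose that $B_\nu$ occurs and $\nu<q^*$, and let $l=i_{\nu-b+1}$. The $b$ indices $q=\nu-b+1,\dots,\nu$ satisfy $i_q\le l<j_q$. By Lemma 2.3, $Y_l\ge b$ and $A_l$ occurs, so $Y_h=b$. Hence
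$$\mathbb P(B_\nu)\le1/b+\sigma(\tau_{0,n}).$$

Write the sum in (2.4) as $\sum_{l=0}^{n-1}v_lN_l$, where $N_l$ counts the indices $q<\nu$ for which $B_q$ occurs and $i_q\le l<j_q$. For $l>h$ we have $N_l\le Y_l$. The conditional mean of $Y_{l-1}^3-Y_l^3$ is $6\mu_lY_l$, and $Y_h^3\le b^2Y_h$. Thus
$$\mathbb E\sum_{l>h}\mu_lN_l\le\frac{\mathbb EY_h^3-1}6\le\frac{b^2-1}6.$$

Now let $0\le l\le h$. If $Y_h=0$, then $N_l=0$. If $Y_h=b$, let $s$ be the number of indices $q$ with $i_q>h$. Then $j_{s+b}>h\ge i_{s+1}$, so $\nu\le s+b$ and
$$N_l\le Z_l:=\Big(b-1-\sum_{l<k\le h}\eta_k\Big)_+.$$
When $l$ decreases by one, $Z_l(Z_l+1)/2$ decreases by $\eta_lZ_l$. So the conditional mean of $\sum_{0\le l\le h}\lambda_lZ_l$, given the walk up to $h$, is at most $b(b-1)/2$. Since $\mu_l\le\lambda_l$, Lemma 2.2 gives
$$d_n\le D\sigma(\tau_{0,n})+\frac Db+\frac{\rho(b^2-1)}6+\frac{\rho(b-1)}2.$$

Let $\beta=(3D/\rho)^{1/3}$, and let $b$ be a positive integer nearest to $\beta$. Then
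$$\frac Db+\frac{\rho b^2}6-\frac{\rho\beta^2}2=\frac{\rho(b-\beta)^2(b+2\beta)}{6b}\le\frac\rho6.$$
Indeed, if $\beta\le1$, then $b=1$ and $(1-\beta)^2(1+2\beta)\le1$. Otherwise $|b-\beta|\le1/2$ and $\beta\le3b/2$. Finally, $\rho\beta^2/2=(9D^2\rho/8)^{1/3}$ and $\rho(b-1)/2\le\rho\beta/2\le(D\rho^2)^{1/3}$. This proves (3.6).

Next, we prove optimality by adapting the transport potentials of [5]. Fix $\lambda\in(0,1)$ and $b>0$, and let
$$\varphi(s)=\frac{3s}{2b}-\frac{s^3}{2b^3}\quad(0\le s\le b),\qquad \varphi(s)=1\quad(s\ge b).$$
This function is nondecreasing and concave, so $\varphi(|i-j|)$ is a metric on $\mathbb Z$. Let $\Lambda$ be the set of functions $a:\mathbb Z\to[0,1]$ that are 1-Lipschitz for this metric. Let $C=[0,1]^\Lambda\subset\ell^\infty(\Lambda)$, which has diameter $1$. Let $\zeta$ be a random variable with $\mathbb P(\zeta=l)=\lambda(1-\lambda)^l$ for $l\ge0$. For $k\in\mathbb Z$ define
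$$y_k=(a(k))_{a\in\Lambda},\qquad x_k=\mathbb E\,y_{k-1-\zeta}.$$
Then $x_{k+1}=(1-\lambda)x_k+\lambda y_k$ and $\|y_i-y_j\|\le\varphi(|i-j|)$. The distance $\|x_i-x_j\|$ depends only on $|i-j|$.

For an integer $t\ge1$, define $a(k)=\varphi(\min\{k,t\})$ for $k\ge0$, and $a(k)=\varphi(t)-\varphi(t-k)$ for $k\le0$. This nondecreasing function is 1-Lipschitz on each half-line. For $i\le0\le j\le t$, concavity gives
$$a(j)-a(i)=\varphi(j)+\varphi(t-i)-\varphi(t)\le\varphi(j-i).$$
So $a$ belongs to $\Lambda$ after a constant is added. Furthermore,
$$a(t-\zeta)-a(-\zeta)-\varphi(t)=\begin{cases}\varphi(t+\zeta)+\varphi(t-\zeta)-2\varphi(t),&\zeta\le t,\\ \varphi(t+\zeta)-\varphi(\zeta)-\varphi(t),&\zeta>t.\end{cases}$$
The function $\varphi(s)+s^3/(2b^3)$ is convex and vanishes at $0$. Hence both expressions are at least $-3t\zeta^2/b^3$. Taking expectations gives $\|x_{t+1}-x_1\|\ge\varphi(t)-vt$, where
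$$v=\frac{3\,\mathbb E\zeta^2}{b^3}=\frac{3(1-\lambda)(2-\lambda)}{\lambda^2b^3}.$$
Thus $\|y_i-y_j\|\le\|x_i-x_j\|+v|i-j|$ for all $i,j$. It follows that
$$(T_kx)(a)=\min\Big\{1,\ \inf_{j\in\mathbb Z}\big(a(j)+\|x-x_j\|+v|k-j|\big)\Big\},\qquad a\in\Lambda,$$
defines nonexpansive self-mappings of $C$ with $T_kx_k=y_k$ that satisfy (1.2) with $v_k=v$.

Here $\rho=3(2-\lambda)/(\lambda b)^3$. The coordinate $a=\varphi(|n-\cdot|)$ shows that $d_n\ge\mathbb E\varphi(1+\zeta)$ for every $n$. As $b\to\infty$, we have $\rho\to0$ and $b\,\mathbb E\varphi(1+\zeta)\to3/(2\lambda)$. Therefore
$$\frac{(\mathbb E\varphi(1+\zeta))^3}{\rho}\longrightarrow\frac9{8(2-\lambda)}.$$
Letting $n\to\infty$, then $b\to\infty$, and then $\lambda\to1$ shows that $9/8$ is optimal. □

Under the condition of [1], the natural summability exponent of the residuals is 3.

**Theorem 3.4.** *If $\operatorname{diam}C\le D$ and $V=\sum v_k<\infty$, then*
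$$\sum_{n\ge0}\mu_nd_n^3\le5D^2(d_0+3V).\tag{3.7}$$
*Conversely, let $\lambda_n=1/2$, and let $\{t_n\}\subset(0,1/2]$ be nonincreasing with $\sum t_n^3<\infty$. Then some nonexpansive family on the Euclidean unit disc, with $\sum v_k<\infty$, has an orbit with $d_n\ge t_n/2$ for all $n$.*

*Proof.* Put $m_0=0$. Let $m_{j+1}$ be the least $n>m_j$ with $V_{m_j,n}\ge D\sigma(\tau_{m_j,n})$. If there is none, put $m_{j+1}=\infty$ and stop. By (3.2), $d_{m_{j+1}}\le2V_{m_j,m_{j+1}}$ whenever $m_{j+1}$ is finite. So the numbers $a_j=d_{m_j}+V_{m_j,m_{j+1}}$ have sum at most $d_0+3V$.

Let $m_j\le n<m_{j+1}$. By (2.3), $d_n\le a_j$. By (3.2), $d_n\le\min\{D,2D\sigma(\tau_{m_j,n})\}$. Since $\mu_n\le1/4$, this gives
$$d_n^2\,\tau_{m_j,n+1}\le(4/\pi+1/4)D^2\le5D^2/3.$$
Consequently
$$\sum_{m_j\le n<m_{j+1}}\mu_nd_n^3\le\int_0^\infty\min\Big\{a_j,\sqrt{\frac{5D^2}{3s}}\Big\}^3ds=5D^2a_j.$$
Summing over $j$ proves (3.7).

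For the converse, let $x_n=\frac12e^{\mathrm i(t_0+\dots+t_{n-1})}$ and
$$T_nx=P_C\big(e^{2\mathrm it_n}x-(e^{\mathrm it_n}-1)^2x_n\big).$$
The point $(2e^{\mathrm it_n}-1)x_n$ lies in the disc, so it equals $T_nx_n$. Hence (1.1) holds and $d_n=|e^{\mathrm it_n}-1|\ge t_n/2$. Also, (1.2) holds with $v_n=3(t_n-t_{n+1})+t_n^3$, which is summable. □

*Remark 3.5.* The proofs of (3.2) and (3.7) use only the recursion, inequality (2.2), and the fact that all $x_k$ and $y_k$ lie in a set of diameter at most $D$.

## 4. Weak Convergence Theorems

In this section $C$ is a closed convex subset of a Hilbert space, $\operatorname{diam}C\le D<\infty$ with $D>0$, and $\delta\in(0,1)$. Case (b) of the next theorem allows $\sup\kappa_n=1$ and needs a different proof.

**Theorem 4.1.** *Let $T_k:C\to C$ be $\kappa_k$-strict pseudocontractions satisfying (1.2), and let $\{x_n\}$ be generated by (1.1). Assume that one of the following holds for all $k$.*

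(a) *$\kappa_k\le\kappa<1$ and $\lambda_k\le1-\kappa$. In this case put $s_k=\lambda_k(1-\kappa-\lambda_k)$.*

(b) *$\lambda_k\le(1-\delta)(1-\kappa_k)$. In this case put $s_k=\lambda_k(1-\kappa_k)$.*

*Then, for $m<n$,*
$$d_n\le K\Big(\frac D{\sqrt{s_m+\dots+s_{n-1}}}+V_{m,n}\Big),\tag{4.1}$$
*where $K=1$ in case (a), and $K$ depends only on $\delta$ in case (b).*

*Suppose also that (3.5) holds with $s_k$ in place of $\mu_k$, and that $T_n$ converges pointwise to a continuous mapping $T$. Then every weak cluster point of $\{x_n\}$ lies in $F(T)$. The sequence converges weakly if $F(T)$ is a singleton or if $F(T)\subset\bigcap_nF(T_n)$.*

*Proof.* In case (a), apply (3.2) to the mappings $\kappa I+(1-\kappa)T_k$ with steps $\lambda_k/(1-\kappa)$, and divide by $1-\kappa$.

In case (b), put $c_k=1-\kappa_k$ and $g_k=x_k-T_kx_k$. The step from $x_k$ to $x_{k+1}$ is a Mann step for the nonexpansive mapping $\kappa_kI+c_kT_k$. Hence $\|x_{k+1}-T_kx_{k+1}\|\le d_k$, and (2.3) still holds. For $i\le j$, apply (2.1) to $T_j$ at $x_i$ and $x_j$. Since $\|T_jx_i-T_ix_i\|\le V_{i,j}$ and $\|g_k\|\le D$, we get
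$$2\langle g_i-g_j,x_i-x_j\rangle\ge c_j\|g_i-g_j\|^2-6DV_{i,j}.\tag{4.2}$$

First, we claim that if $p<q$, $V_{p,q}\le a$, and $0<a\le d_k\le(1+\delta/4)a$ for $p\le k<q$, then
$$S:=\sum_{p\le k<q}s_k\le\frac{150D^2}{\delta^2a^2}.\tag{4.3}$$
We double the time variable, as is customary for nonlinear semigroups. Let $t_k=\sum_{p\le l<k}\lambda_l$. On $[t_k,t_{k+1})$ put
$$g(t)=g_k,\qquad c(t)=c_k,\qquad\theta(t)=t-t_k,\qquad x(t)=x_k-\theta(t)g_k.$$
The path $x$ is continuous, lies in $C$, and has derivative $-g$. Thus the integral of $g$ over any interval has norm at most $D$. Also, $\int c=S$ and $\int2\theta=\sum_{p\le k<q}\lambda_k^2\le(1-\delta)S$.

For $s<t$ in the cells with indices $i$ and $j$, inequality (4.2) gives
$$\begin{aligned}2\langle g(s)-g(t),x(s)-x(t)\rangle\ge{}&2a^2c(t)-2(1+\delta/4)^2a^2\big(\theta(s)+\theta(t)\big)\\&-2\big(c(t)-\theta(s)-\theta(t)\big)\langle g(s),g(t)\rangle-6DV_{i,j}.\end{aligned}$$
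Integrate over $\{0\le s<t\le t_q,\ t-s\le L\}$, where $L>0$. For fixed $u=t-s$, the left side equals $-\frac d{dt}\|x(t-u)-x(t)\|^2$, so its integral is at most $LD^2$. The integrals of the four terms on the right are bounded below as follows.

- The first is at least $2a^2(LS-L^2/2)$, because $c\le1$.
- The second is at least $-(2-\delta)a^2LS$, because $(1+\delta/4)^2(1-\delta)\le1-\delta/2$.
- The third is at least $-5aDS$. For each scalar coefficient, integrate $g$ first in the variable on which that coefficient does not depend.
- The fourth is at least $-3DaL^2$, because each $v_l$ occurs on a region of area at most $L^2/2$.

Therefore
$$(\delta a^2L-5aD)S\le LD^2+a^2L^2+3DaL^2.$$
Taking $L=6D/(\delta a)$ and using $a\le D$ proves (4.3).

Next, let $\gamma=\delta/10$. If $d_n\le V_{m,n}/\gamma$, then (4.1) holds for any $K\ge1/\gamma$. Otherwise, put $e_k=d_k+V_{k,n}$ for $m\le k\le n$. By (2.3), this sequence is nonincreasing. Hence $e_k\ge d_n$ and $(1-\gamma)e_k\le d_k\le e_k$. For each $j\ge0$, the indices $k\in[m,n)$ with
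$$(1+\gamma)^jd_n\le e_k<(1+\gamma)^{j+1}d_n$$
form an interval. Since $(1+\gamma)/(1-\gamma)\le1+\delta/4$, estimate (4.3) applies to it with $a=(1-\gamma)(1+\gamma)^jd_n$. Summing the geometric series gives $s_m+\dots+s_{n-1}\le K^2D^2/d_n^2$, with $K$ depending only on $\delta$. This proves (4.1).

Finally, the additional assumptions give $d_n\to0$. Let $w$ be a weak cluster point. Passing to the limit in $\langle g_n-(y-T_ny),x_n-y\rangle\ge0$ gives $\langle y-Ty,y-w\rangle\ge0$ for all $y\in C$. Take $y=w+t(Tw-w)$, divide by $t$, and let $t\downarrow0$. This yields $w=Tw$, which also settles the singleton case.

If $F(T)\subset\bigcap_nF(T_n)$, then $\|x_n-w\|$ is nonincreasing for every weak cluster point $w$. So $\langle x_n,w-w'\rangle$ converges for any two such points, which forces $w=w'$. □

We now turn to the scheme of [2, Theorem 3.1], without assuming a common solution.

**Theorem 4.2.** *Let $f$ satisfy (A1)–(A4), and let $T_n:C\to C$ be $\kappa$-strict pseudocontractions satisfying (1.2). Let $\kappa+\delta\le\alpha_n\le1-\delta$, $r_n\ge\delta$, $x_0\in C$, and*
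$$z_n=J_{r_n}x_n,\qquad x_{n+1}=\alpha_nz_n+(1-\alpha_n)T_nz_n.$$
*Put $w_k=v_k+D|\alpha_{k+1}-\alpha_k|+D|r_{k+1}-r_k|/\delta$. Then, for $m<n$,*
$$\|x_{n+1}-x_n\|\le\frac{3D}{\sqrt{\pi\delta(n-m)}}+\sum_{m\le k<n}w_k.\tag{4.4}$$
*Suppose that $\sum w_k<\infty$, and let $T,\alpha,r$ be the limits of $T_n,\alpha_n,r_n$. Then $\sum\|x_{n+1}-x_n\|^3<\infty$. For every weak cluster point $w$ of $\{x_n\}$, the point $z=J_rw$ solves*
$$f(z,y)+\frac{1-\alpha}r\langle z-Tz,y-z\rangle\ge0\qquad\forall y\in C.\tag{4.5}$$
*If (4.5) has only one solution, then $\{x_n\}$ converges weakly.*

*Proof.* Let $G_n=(\alpha_nI+(1-\alpha_n)T_n)J_{r_n}$. We use the usual computation for compositions of averaged mappings [15]. For $x,x'\in C$, write $a=x-x'$, $b=J_{r_n}x-J_{r_n}x'$, and $c=G_nx-G_nx'$. Lemma 2.1 and (2.1) give
$$\|c\|^2\le\|a\|^2-\|a-b\|^2-\frac\delta{1-\delta}\|b-c\|^2\le\|a\|^2-\delta\|a-c\|^2.$$
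Hence $U_n=(1+\delta)G_n-\delta I$ is nonexpansive on $C$. The scheme is the Mann iteration for $\{U_n\}$ with constant step $1/(1+\delta)$.

All points $x_n$ and $U_nx_n$ lie in $(1+\delta)C-\delta C$, which has diameter at most $3D$. The estimate following Lemma 2.1 gives $\|G_{k+1}x-G_kx\|\le w_k$ on $C$. By Remark 3.5, inequalities (3.2) and (3.7) give (4.4) and the summability assertion.

If $\sum w_k<\infty$, then $G_n$ converges uniformly to $G=(\alpha I+(1-\alpha)T)J_r$, and $x_n-G_nx_n\to0$. As in the proof of Theorem 4.1, every weak cluster point satisfies $w=Gw$. For $z=J_rw$ this means $z-w=(1-\alpha)(z-Tz)$, and the definition of $J_r$ gives (4.5). Since $z$ determines $w$, the last assertion follows. □

## 5. Strong Convergence Theorems

Estimate (3.1) extends the theorem of [6] to countable families, under the step condition $\sum\mu_k=\infty$. The iterates may be unbounded.

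**Theorem 5.1.** *Let $C$ be a closed convex subset of a Banach space. Let $T_n:C\to C$ be nonexpansive and satisfy (1.2) with $\sum v_k<\infty$, and let $T=\lim T_n$. Let $\{x_n\}$ be generated by (1.1) with $\sum\mu_k=\infty$. Then the following hold.*

1. *$\|x_n-Tx_n\|\to\inf_{u\in C}\|u-Tu\|$.*
2. *In a Hilbert space, $x_n-Tx_n$ converges strongly to the element of least norm in the closure of $(I-T)(C)$.*
3. *If $C$ is compact, then $\operatorname{dist}(x_n,F(T))\to0$. If in addition $F(T)\subset\bigcap_nF(T_n)$, then $\{x_n\}$ converges strongly to a common fixed point.*

*Proof.* Fix $m$ and $u$ in (3.1) and let $n\to\infty$. This gives
$$\limsup_{n\to\infty}d_n\le\|u-T_mu\|+\sum_{k\ge m}v_k.$$
Now let $m\to\infty$. Since $T_n\to T$ uniformly, we obtain $\limsup_n\|x_n-Tx_n\|\le\|u-Tu\|$ for every $u\in C$. This proves (1).

For (2) we use an argument going back to Pazy [16]. The operator $I-TP_C$ is continuous and monotone on $H$, hence maximal monotone. So the closure $M$ of its range is convex [17]. Let $e$ be the element of least norm in $M$. Since $\|P_Cx-TP_Cx\|\le\|x-TP_Cx\|$, we have $\|e\|=\inf_{u\in C}\|u-Tu\|$. Every $g\in M$ satisfies $\|g-e\|^2\le\|g\|^2-\|e\|^2$. Applying this to $g=x_n-Tx_n$ and using (1) proves (2).

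If $C$ is compact, then $d_n\to0$ by Theorem 3.2, so every norm cluster point $w$ belongs to $F(T)$. This gives the first assertion of (3). Under the additional assumption, $\|x_n-w\|$ is nonincreasing, and therefore $x_n\to w$. □

## References

[1] K. Aoyama, Y. Kimura, W. Takahashi, and M. Toyoda, "Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space," *Nonlinear Analysis*, vol. 67, pp. 2350–2360, 2007.

[2] R. Chen, X. Shen, and S. Cui, "Weak and strong convergence theorems for equilibrium problems and countable strict pseudocontractions mappings in Hilbert space," *Journal of Inequalities and Applications*, vol. 2010, Article ID 474813, 2010.

[3] J.-B. Baillon and R. E. Bruck, "The rate of asymptotic regularity is $O(1/\sqrt n)$," in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pp. 51–81, Dekker, New York, 1996.

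[4] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel Journal of Mathematics*, vol. 199, pp. 757–772, 2014.

[5] M. Bravo and R. Cominetti, "Sharp convergence rates for averaged nonexpansive maps," *Israel Journal of Mathematics*, vol. 227, pp. 163–188, 2018.

[6] J. Borwein, S. Reich, and I. Shafrir, "Krasnoselski–Mann iterations in normed spaces," *Canadian Mathematical Bulletin*, vol. 35, pp. 21–28, 1992.

[7] U. Kohlenbach, "A quantitative version of a theorem due to Borwein–Reich–Shafrir," *Numerical Functional Analysis and Optimization*, vol. 22, pp. 641–656, 2001.

[8] T. Suzuki, "Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals," *Journal of Mathematical Analysis and Applications*, vol. 305, pp. 227–239, 2005.

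[9] H.-K. Xu, "A variable Krasnosel'skii–Mann algorithm and the multiple-set split feasibility problem," *Inverse Problems*, vol. 22, pp. 2021–2034, 2006.

[10] A. Sipoş, "Effective results on a fixed point algorithm for families of nonlinear mappings," arXiv:1606.03895, 2016.

[11] A. Simonetto, "Time-varying convex optimization via time-varying averaged operators," arXiv:1704.07338, 2017.

[12] M. Bravo, R. Cominetti, and M. Pavez-Signé, "Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces," *Mathematical Programming*, vol. 175, pp. 241–262, 2019.

[13] G. Marino and H.-K. Xu, "Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 329, pp. 336–346, 2007.

[14] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

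[15] P. L. Combettes and I. Yamada, "Compositions and convex combinations of averaged nonexpansive operators," *Journal of Mathematical Analysis and Applications*, vol. 425, pp. 55–70, 2015.

[16] A. Pazy, "Asymptotic behavior of contractions in Hilbert space," *Israel Journal of Mathematics*, vol. 9, pp. 235–240, 1971.

[17] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.
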